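# Tight Bounds on Candidate Routes and Via Junctions for Coverage-Aware Vehicular Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage-aware routers prepare a short list of routes for each vehicle and pick one route per list to reduce a squared-distance penalty. We determine how long the lists must be if the best pick is to compete with all admissible routes. Let $M$ vehicles drive at most $\ell$ each in a region of area $A$, with $\lambda=M\ell^2/A\ge1$ and cells of side at most $A/(4M\ell)$. For small $\varepsilon$, independently prepared lists of $\exp(\Theta(\lambda/\sqrt\varepsilon))$ routes are sufficient, and in the worst case necessary, to stay within a factor $1+\varepsilon$ of the optimal penalty. The lower bound holds on planar networks against randomized generators with unlimited computation. Fréchet pruning needs $\exp(\Theta(\lambda/\varepsilon))$ routes, even with the complete pool and the best threshold. Simple routes through any fixed number of via junctions can lose a factor $\Omega(\lambda^2)$. If revisits and deviations below the target are allowed, $\Theta(\lambda/\sqrt\varepsilon)$ via points are necessary and sufficient. Under the same relaxation, with arbitrary cell values summing to one in a region of diameter at most $\ell$, the worst-case additive loss of $k$ via points is $\Theta(\ell^2\log k/k^2)$.

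## I. Introduction

A crowdsensing platform can observe more of a city by paying drivers to make detours. In the mechanism of Jaimes and Dina [1], a game fixes the length of each detour and a router fixes its shape. The router forms routes through one via junction, removes those that are close in Fréchet distance, and keeps at most $K$ per vehicle. It then selects one route per vehicle, obtaining at least half of the best coverage gain available from these lists.

That guarantee does not account for coverage lost while the lists are made. Jaimes and Dina point out that the lists can be prepared independently, and they propose a second via junction as a way to improve them. We ask how far such improvements can go.

Moving a route by $\eta$ can change its penalty at first order in $\eta$, which suggests that a list must describe routes to the accuracy wanted in the penalty. Far less is needed, because a distant cell is affected only by a route's outermost points, and these behave like the boundary of a convex set. The lists must nevertheless be exponentially long. With $\lambda=M\ell^2/A\ge1$, sufficiently fine cells and small $\varepsilon$, we prove the following worst-case bounds.

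- **Optimal list size.** Every independent generator needs $\exp(\Omega(\lambda/\sqrt\varepsilon))$ candidates for a factor $1+\varepsilon$ (Theorem 2). A new pruning test, applied to all admissible routes, matches this bound (Theorem 1).
- **Cost of Fréchet pruning.** The test used in [1] needs $\exp(\Theta(\lambda/\varepsilon))$ candidates (Theorem 3).
- **Number of via junctions.** No fixed number helps if routes must be simple (Proposition 1). If revisits and shorter deviations are allowed, the right number is $\Theta(\lambda/\sqrt\varepsilon)$ (Theorem 4).
- **Location-dependent values.** Under that relaxation, arbitrary cell values cost exactly one logarithm: the normalized additive loss of $k$ via points is $\Theta(\log k/k^2)$ (Theorem 5).

The model in Section III comes from [1]. Section IV treats candidate lists, and Section V treats via junctions.

## II. Related Work

*Candidate routes.* Via-routes are a standard source of alternatives in road networks [2], and sensing routers select among via-routes [1] or $k$-shortest routes [3]. We know of no earlier bound on the list size needed to preserve the squared-distance penalty.

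*Independent summaries.* Independently prepared lists are a form of composable core-set [4]. Lower bounds for distributed allocation and coverage [5], [6] concern abstract set systems, and hard instances built from complementary sets are familiar from [7]. We use that device. The additional question here is how many independent choices can matter along one planar curve.

*Curves of bounded length.* For one vehicle in free space, the penalty is the principal-curve objective of Kégl et al. [8]. Their estimates are of first order: $k$ segments lose $O(1/k)$, and their covers have logarithmic size of order $1/\varepsilon$. Delattre and Fischer [9] prove that optimal curves have finite curvature. Our routes need not be optimal or regular, and their points cannot be moved off the roads. The area argument in Lemma 1 is standard for average-distance problems [10].

*Distance functions and convexity.* A squared distance function differs from a concave function by a fixed quadratic. Bronshtein's entropy bound [11] in two variables therefore applies, but it again gives the exponent $1/\varepsilon$. We obtain $1/\sqrt\varepsilon$ by applying his one-variable bound, at many scales, to the star-shaped "flowers" of Chazal, Cohen-Steiner and Mérigot [12]. Sampling by both position and normal, as in Lemma 3, goes back to Dudley [13]. Brécheteau and Levrard [14] use an inequality like (4) to obtain second-order average error bounds for distances to measures on smooth manifolds. Lemma 3 is pointwise and assumes only finite length.

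## III. System Model

### A. Routes and Targets

The road network is a directed graph whose edges are drawn as polylines in the plane. Each edge is at least as long as its polyline. In our examples, any excess length can be drawn as an arbitrarily narrow zigzag, which changes distances arbitrarily little.

A *route* is a simple path between a vehicle's origin and destination. Vehicle $i$ has shortest-route length $L_i$, detour limit $D_i$ and target deviation $t_i^*$. The deviation $t_i(r)$ of a route is its length minus $L_i$. For a tolerance $\delta$, the *admissible* routes are
$$\mathcal P_i=\{r:\ t_i(r)\le D_i,\ |t_i(r)-t_i^*|\le\delta\}.$$
We assume these sets are nonempty. If a vehicle's recommendation is fixed, $\mathcal P_i$ consists of that route.

In [1], the targets are the unique equilibrium [15] of the game with utilities $Rx_it_i/\sum_jx_jt_j-c_it_i$, where the $x_i>0$ are diversity weights. For $M\ge2$, every positive target vector arises in this way. Indeed, put $S=\sum_jx_jt_j^*$ and $c_i=Rx_i(S-x_it_i^*)/S^2$. Each utility is then concave in $t_i$ and stationary at $t_i^*$. Our examples can therefore specify targets directly.

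### B. Spatial Coverage

The region consists of square grid cells $c$ with side $g$, centers $p_c$ and total area $A$. Write $d_r(p)$ for the Euclidean distance from $p$ to $r$. The penalty and its optimum are
$$J(\mathbf r)=g^2\sum_c\min_i d_{r_i}(p_c)^2,\qquad J^*=\min_{r_i\in\mathcal P_i}J(\mathbf r).$$
For $\lambda\ge1$, put $\ell=\sqrt{\lambda A/M}$ and $w=\ell/\lambda=A/(M\ell)$. The instance has *density* $\lambda$ if $L_i+D_i\le\ell$ for all $i$ and $g\le w/4$. Here $w$ is the spacing that $M$ evenly spread routes of length $\ell$ would have.

We measure the error at a cell at distance $d$ against the allowance
$$\psi(d)=d^2+\frac{w^{5/2}}{\sqrt{d+g}}.$$
All implicit constants below are absolute.

**Lemma 1.** *In an instance of density $\lambda$, any admissible selection $\mathbf r$ has $J(\mathbf r)\ge Aw^2/640$. Moreover, if curves $r_i'$ satisfy*
$$d_{r_i'}(p_c)^2\le d_{r_i}(p_c)^2+\beta\,\psi(d_{r_i}(p_c))\quad\text{for all }c\tag{1}$$
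*for every $i$, then $J(\mathbf r')\le(1+C_0\beta)J(\mathbf r)$, where $C_0=4481$.*

*Proof.* The $h$-neighborhood of a polyline of length at most $\ell$ has area at most $2h\ell+\pi h^2$, by induction on its segments. The $xw$-neighborhood of all $M$ routes therefore has area at most $A(2x+\pi x^2)$.

Let $d_c=\min_id_{r_i}(p_c)$. Cells with $d_c\le w/8$ lie in this neighborhood for $x=1/8+\sqrt2/8$, so their area is at most $0.9A$. This proves the first claim.

For $t\ge1$, cells with $d_c+g\le w/t^2$ have area at most $6A/t^2$. Integrating over $t$ gives $g^2\sum_c\sqrt{w/(d_c+g)}\le7A$. Hence
$$g^2\sum_c\psi(d_c)\le J(\mathbf r)+7Aw^2\le C_0J(\mathbf r).$$
Now apply (1) at each cell to its nearest route. ∎

### C. Candidate Generators

An *independent generator* returns, for each vehicle, a nonempty list of at most $K$ admissible routes. A vehicle's list may depend on the network, the cells, $\delta$, all origins, destinations and detour limits, its own target, and shared randomness. It does not see the other vehicles' targets. Computation is unrestricted. The generator of [1] is independent in this sense.

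## IV. Candidate Lists: Matching Upper and Lower Bounds

### A. Pruning by Coverage

*Coverage pruning* scans a vehicle's pool in any order. It discards a route $r_i$ if some retained route $r_i'$ satisfies (1) with $\beta=\varepsilon/C_0$, and retains it otherwise. The test uses only the per-cell distances that the router needs anyway.

To count the retained routes, we use Bronshtein's theorem [11]: for fixed $B$ and $0<\theta\le1$, the convex $B$-Lipschitz functions $[0,2\pi]\to[-B,B]$ can be split into $\exp(O(\theta^{-1/2}))$ classes of diameter at most $\theta$ in the supremum norm.

**Lemma 2.** *Let $0<\tau\le h\le\ell$, and fix an origin and a grid of closed squares of side $h/2$. The curves of length at most $\ell$ from that origin can be assigned $\exp(O(\ell/\sqrt{h\tau}))$ labels so that curves $r,r'$ with equal labels meet the same squares and satisfy*
$$d_{r'}(p)\le\max\{d_r(p),h\}+\tau\quad\text{for all }p.\tag{2}$$

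*Proof.* Cut the curve into $O(\ell/h)$ arcs of length at most $h/2$. Given a square containing the start of an arc, there are $O(1)$ possibilities for the squares it meets and for a square containing its end. So the curve meets $O(\ell/h)$ squares, and there are $\exp(O(\ell/h))$ possible sets of squares. The label records this set.

Consider one of these squares, with center $z$, and let $\Gamma$ be the part of the curve in it. The $h$-neighborhood of $\Gamma$ is a union of disks containing $z$. With $u_\phi=(\cos\phi,\sin\phi)$, its radial function about $z$ is
$$\rho(\phi)=\max_{q\in\Gamma}\Big[\langle q-z,u_\phi\rangle+\sqrt{h^2-\langle q-z,u_\phi^\perp\rangle^2}\Big].$$
Since $|q-z|\le h/2$, each bracket and its first two derivatives are $O(h)$. For an absolute constant $C$, the function $\rho(\phi)/h+C\phi^2$ is therefore convex, bounded and Lipschitz on $[0,2\pi]$, with absolute bounds. The label records its class for $\theta=\tau/h$. Over all squares, the logarithm of the number of labels is $O((\ell/h)\sqrt{h/\tau})$.

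If two labels agree, every point of the $h$-neighborhood of $r$ is within $\tau$ of the $h$-neighborhood of $r'$. Since $\max\{d_r(p),h\}$ equals $h$ plus the distance from $p$ to the former, (2) follows. ∎

**Theorem 1.** *Consider an instance of density $\lambda$, nonempty pools of admissible routes, and $0<\varepsilon\le1$. Coverage pruning retains $\exp(O(\lambda/\sqrt\varepsilon))$ routes per vehicle. The best selection of retained routes has penalty at most $1+\varepsilon$ times that of the best selection from the pools.*

*Proof.* The second claim is Lemma 1. For the first, we label a vehicle's routes so that equal labels imply (1). At most one route per label is then retained.

Put $\gamma=\beta/300$, $h_j=4^{-j}w$ and $\tau_j=\gamma8^jw$. Let $m\ge0$ be the largest index with $\tau_m\le h_m$ and $g\le h_m$. Note that
$$h_j\tau_j=\gamma2^jw^2=\gamma w^{5/2}/\sqrt{h_j}.$$
Record the labels of Lemma 2 for $(h_j,\tau_j)$, $j=0,\dots,m$. The logarithm of the number of combinations is $O(\sum_j2^{-j/2}\lambda/\sqrt\gamma)=O(\lambda/\sqrt\varepsilon)$.

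If $h_m<4g$, also record $\lfloor d_r(p_c)^2/(h_m\tau_m)\rfloor$ for each center within $h_m$ of a square met at scale $m$. There are $O(\ell/h_m)$ such centers, each within $2h_m$ of $r$. Each recorded integer thus has at most $1+4h_m/\tau_m$ values. Because $\ln(1+x)\le\sqrt x$, this adds only $O(\ell/\sqrt{h_m\tau_m})$ to the logarithm.

Suppose $r,r'$ have equal labels, and write $d=d_r(p_c)$ and $d'=d_{r'}(p_c)$. By (2) and the recorded integers, there are four cases.

1. If $d\ge w$, then $d'\le(1+\gamma)d$, so $d'^2-d^2\le3\gamma d^2$.
2. If $h_j\le d<4h_j$ with $1\le j\le m$, then $d'^2-d^2\le2d\tau_j+\tau_j^2\le9h_j\tau_j$.
3. If $d<h_m<4g$, then $d'^2-d^2\le h_m\tau_m$.
4. If $d<h_m$ and $h_m\ge4g$, maximality of $m$ gives $h_m<32\tau_m$. Hence $d'^2\le4h_m^2\le128h_m\tau_m$.

In cases 2–4, taking $j=m$ in the last two, we have $d+g\le5h_j$. This gives $h_j\tau_j\le\sqrt5\,\gamma\psi(d)$. In every case, $d'^2-d^2\le300\gamma\psi(d)=\beta\psi(d)$. ∎

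The retained routes are admissible, so the incentive bounds of [1] in terms of $\delta$ are unaffected. The gain $F$ of [1] is a constant minus $J$ when its distance cap is inactive. With complete pools, the greedy router of [1] then attains $F\ge(F^*-\varepsilon J^*)/2$, where $F^*$ is the optimum over all admissible routes.

### B. Lower Bound for Every Independent Generator

**Theorem 2.** *Let $\lambda\ge1$, let $M\ge2$ be even, let $n\ge8$ be an integer, and put $N=\lfloor\lambda n/8\rfloor$. For every independent generator with $\ln K\le N/8$, there is an instance of density $\lambda$ with $M$ vehicles on a planar network in which the best selection from the lists has expected penalty at least*
$$\Big(1+\frac1{2048n^2}\Big)J^*.$$
*The cells may be arbitrarily small. In particular, for $\varepsilon\le10^{-6}$, a factor $1+\varepsilon$ requires $K=\exp(\Omega(\lambda/\sqrt\varepsilon))$.*

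*Proof. Network.* Put $L=2N$ and stack $M/2$ copies of the strip $[0,L]\times[-n,n]$, so that $A=2MnN$. Each strip has a straight road with junctions $(i,0)$, $i=0,\dots,L$. For $i=1,\dots,L$, *bump* $i$ joins $(i-1,0)$ to $(i,0)$ through the tip $(i-\frac12,\frac1n)$. All roads are two-way. One vehicle crosses each strip eastward and one westward.

An eastbound bump adds deviation $a=\sqrt{1+4/n^2}-1$. Let westbound bump $i$ add $a(1+2^{-i-1})$. Distinct sets of westbound bumps then have deviations at least $a2^{-L-1}$ apart. Set $\delta=a2^{-L-2}$ and $D_i=L$, and let $g$ be $1/8$ divided by any positive integer.

Since $\lambda n/16\le N\le\lambda n/8$, we have $\ell=\sqrt{\lambda nL}\ge2L$ and $w\ge n/4$. The density is therefore $\lambda$.

*Targets.* Every eastbound target is $Na$, so its admissible routes are those with exactly $N$ bumps. In each strip, form a set $B$ by choosing one bump from each pair $\{2j-1,2j\}$ independently and uniformly. Give the westbound vehicle the target for which $B$ is its only admissible choice.

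If the eastbound vehicle takes the complement of $B$, the two routes cover every road. Thus $J^*$ is the penalty of the whole network. It does not depend on the sets $B$, and $J^*\le An^2$.

*Cost of an unused bump.* Consider the rectangle $|x-(i-\frac12)|\le\frac18$, $\frac n4\le y\le\frac n2$. It is a union of cells of total area $n/16$. A point in it has squared distance at most $(y-\frac1n)^2+\frac1{64}$ from tip $i$.

Its squared distance from any other bump in the strip is at least $(y-\frac1n)^2+\frac9{64}$. Its squared distance from the straight road or from another strip's roads is at least $y^2$, which is larger still. These rectangles are disjoint, so each unused bump adds at least $n/128$ to $J^*$.

*Number of unused bumps.* The eastbound lists are independent of the sets $B$, so condition on them. For one candidate, the number of bumps used by neither vehicle is a sum of $N$ independent $\{0,1\}$ variables, one per pair, with total mean $N/2$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the minimum over $K$ candidates has expectation at least
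$$N/2-\sqrt{(N\ln K)/2}\ge N/4.$$
The expected excess penalty is therefore at least $\frac M2\cdot\frac N4\cdot\frac n{128}=A/2048$. Some fixed choice of the sets $B$ has at least this expected excess. For the last claim, take $n=\lfloor1/(46\sqrt\varepsilon)\rfloor$. ∎

For $\lambda=4M$, the region is a square and each trip crosses it once. Thus lists must grow exponentially with the fleet even when the region, the trip lengths and $\varepsilon$ are fixed.

The small tolerance only lets a network with $O(N)$ junctions per strip encode $2^N$ westbound routes. If overpasses are allowed and the generator sees only its own vehicle's trip, as in [1], any $\delta$ works. Give each set $B$ a separate one-way road of that shape, with a slightly longer second lane to realize a positive target, and set the eastbound detour limit to $Na$.

### C. Pruning by Fréchet Distance

*Fréchet pruning* [1] scans the pool by increasing gap $|t_i(r)-t_i^*|$. It discards any route at Fréchet distance less than $\eta$ from a retained one and stops at $K$ routes.

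**Theorem 3.** *Let $\lambda\ge1$ and $0<\varepsilon\le10^{-6}$. Apply Fréchet pruning to the complete pools $\mathcal P_i$, with the best threshold for each instance. The least $K$ that preserves a selection of penalty at most $(1+\varepsilon)J^*$ on all instances of density $\lambda$ is $\exp(\Theta(\lambda/\varepsilon))$.*

*Proof. Upper bound.* Take $\eta=\varepsilon w/100$ and use the classical count of Lipschitz curves [16]. Parameterize each route on $[0,\ell]$ with speed at most one, sample it at intervals of $\eta/8$, and round the samples to a grid of side $\eta/8$. There are $\exp(O(\ell/\eta))$ possible sequences, and routes with equal sequences have Fréchet distance below $\eta$. With $K$ this large, every admissible route is within $\eta$ of a retained one. By the triangle inequality and Lemma 1, some retained selection has
$$\sqrt J\le\sqrt{J^*}+\eta\sqrt A\le(1+0.26\varepsilon)\sqrt{J^*}.$$

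*Lower bound.* Let $n=\lfloor1/(17\varepsilon)\rfloor$ and $N=\lfloor\lambda n/8\rfloor$. Take the region $[0,N]\times[0,n]$ with $g=1/8$. Two vehicles follow a one-way road from $(0,\frac12)$ to $(N,\frac12)$. Its $i$th unit segment has an alternative *dip* through $(i-\frac12,0)$. A *bypass* of declared length $2N$ rises from the origin to height $\frac58$, runs horizontally, and descends to the destination.

Set $D_i=\delta=N$ and $t_i^*=1/10$. Then $\ell\ge2N$ and $w\ge n/8$, so the density is $\lambda$. All routes are admissible. The straight route is scanned first and the bypass last.

The bypass is at Fréchet distance $1/8$ from the straight route, so it is discarded if $\eta>1/4$. The $2^N$ dip patterns are pairwise at distance at least $1/2$, so they fill the list if $\eta\le1/4$ and $K\le2^N$. For $K\le2^N$, no threshold retains the bypass.

A center at height $y$ has squared distance at least $\max\{y-\frac12,0\}^2$ without the bypass and at most $(y-\frac58)^2$ with it. The difference is at least $y/4-25/64$, whose average over the cells is at least $n/16$. Since $J^*\le An^2$, the ratio is at least $1+1/(16n)>1+\varepsilon$. ∎

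## V. Via-Routes: The Number of Junctions

A *$k$-via walk* consists of at most $k$ prescribed edges, joined to one another and to the trip's endpoints by shortest paths. Every route through $k$ via junctions is such a walk: prescribe the edge leaving each junction. Conversely, prescribing an edge amounts to placing a via point in its interior.

### A. Simple Routes

The pool in [1] contains only simple via-routes. That restriction rules out a useful worst-case guarantee for every $k$.

**Proposition 1.** *For every $k$ and $M\ge2$, there is an instance of density $\lambda=25M$, with overpasses, in which every selection of simple $k$-via walks has penalty at least $\lambda^2J^*/2000$.*

*Proof.* Take the unit square with $g=1/(20M)$. Let $o=(0,0)$ and $\xi=1/(10(k+1))$. Place junctions $b_0,\dots,b_{k+1}$ within $\xi$ of $o$, and join each to $o$ in both directions by edges of length $\xi$. Add chain edges $b_{j-1}\to b_j$ of length $3\xi$. Finally, add $M$ roads of length $4$ from $o$ to $b_0$, the $i$th of which crosses the square at height $(i-\frac12)/M$.

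All vehicles travel from $o$ to $b_{k+1}$ with target and limit $4.3-\xi$, so $\ell=5$ bounds their routes. Assigning one long road to each vehicle gives $J^*\le1/(4M^2)$.

A simple route that takes a long road cannot return to $o$, so it uses all $k+1$ chain edges. None of these lies on a shortest path, so each would have to be prescribed. Every simple $k$-via walk therefore stays within $\xi$ of $o$. The right half of the square then contributes at least $0.08$ to $J$. ∎

This is the worst possible order. Every route contains its origin, so any selection at all has $J\le2J^*+2A\ell^2=O(\lambda^2)J^*$. From here on, walks may revisit junctions and fall short of their targets.

### B. Selecting Via Points

Let $r$ be a curve of length at most $\ell$, and let $P$ be a finite set of points with thresholds $E_p$. Write $d_p=d_r(p)$, and let $q_p$ be a point of $r$ nearest to $p$. Start with $Q=\emptyset$ and scan $P$ by nonincreasing $d_p$. *Mark* $p$, adding $q_p$ to $Q$, unless some $q\in Q$ already satisfies $|p-q|^2\le d_p^2+E_p$.

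Prescribing the edges that contain $Q$, in route order, gives a $|Q|$-via walk no longer than $r$. Its squared distance from each $p$ is at most $d_p^2+E_p$.

**Lemma 3.** *Let $0<\alpha\le\ell$ and $E_p\ge64\alpha^2$ for all $p$. Apart from $O(\ell/\alpha)$ exceptional points, every marked point has $d_p\ge8\alpha$. For each $h=2^j\alpha$ with integer $j\ge3$, the number of nonexceptional marked points with $h\le d_p<2h$ is*
$$O\big((\ell+h)\alpha/E(h)\big),$$
*where $E(h)$ is the least threshold in that distance range.*

*Proof.* Write $p=q_p+d_pn_p$ with $|n_p|=1$. Since $q_p$ is nearest to $p$,
$$2h\langle n_p,q-q_p\rangle\le|q-q_p|^2\qquad(q\in r,\ 0\le h\le d_p).\tag{3}$$
Fix $O(1)$ unit vectors such that every unit vector is within $1/8$ of one of them. For each such vector $u$, fix nested dyadic grids with axes $u^\perp,u$ and smallest side $\alpha$. The *class* of $p$ consists of a chosen $u$ within $1/8$ of $n_p$ and the $\alpha$-square of its grid that contains $q_p$. There are $O(\ell/\alpha)$ classes. Call the first marked point of each class exceptional.

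*Normals within a class are separated.* Suppose $p$ is marked after $p'$ in the same class. Put $\Delta q=q_p-q_{p'}$ and $\Delta n=n_p-n_{p'}$. The marking rule and (3) at $p'$, with $h=d_p$, give
$$E_p<|\Delta q|^2+2d_p\langle n_p,\Delta q\rangle\le2|\Delta q|^2+2d_p\langle\Delta n,\Delta q\rangle.\tag{4}$$
Since $|\Delta q|\le\sqrt2\alpha$, it follows that
$$d_p|\Delta n|\ge E_p/(4\alpha).\tag{5}$$
In particular, $d_p\ge8\alpha$.

*Normals have bounded variation at one scale.* Fix $h$, a vector $u$, and a square of side $h/8$ in its grid. For a given $h$, only $O(1+\ell/h)$ such squares meet $r$. Let $T$ consist of the marked points assigned to $u$ that have $q_p$ in this square, have $d_p\ge h$, and either are exceptional or have $d_p<2h$.

For any two points of $T$ we have $|\Delta q|\le h/4$. Applying (3) at both gives
$$|\langle u,\Delta q\rangle|\le|\Delta q|/4,\qquad\langle\Delta n,\Delta q\rangle\ge-|\Delta q|^2/h.\tag{6}$$
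Also $|\langle u,\Delta n\rangle|\le|\Delta n|/8$, because $\Delta n$ is orthogonal to the mean of the two normals.

Let $x$ and $\nu$ be the $u^\perp$-coordinates of $q_p$ and $n_p$. If $\Delta x>0>\Delta\nu$, the bounds on the $u$-coordinates give $\langle\Delta n,\Delta q\rangle\le-0.9|\Delta n||\Delta q|$. By (6), $|\Delta\nu|\le2\Delta x/h$. Hence $\nu+2x/h$ is nondecreasing in $x$ on $T$.

Both $\nu$ and $2x/h$ range over intervals of length at most $1/4$. Split the square into grid columns of width $\alpha$. By the monotonicity just shown, the lengths of the ranges of $\nu$ in these columns sum to at most $1/2+1/4<1$. By (6), each column contains at most two classes of $T$. So the ranges of $\nu$ over the classes have total length at most $2$.

*Counting.* A class with $b\ge1$ nonexceptional points in $T$ also has its exceptional point in $T$. By (5), these $b+1$ values of $\nu$ are pairwise at least $E(h)/(9\alpha h)$ apart. Thus $T$ has at most $18\alpha h/E(h)$ nonexceptional points. Summing over the squares proves the lemma. ∎

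**Theorem 4.** *In an instance of density $\lambda$, for $0<\varepsilon\le1$, any admissible selection $\mathbf r$ can be replaced by $k$-via walks with $k=O(\lambda/\sqrt\varepsilon)$ and penalty at most $(1+\varepsilon)J(\mathbf r)$. No walk is longer than the route it replaces. For $\varepsilon\le10^{-6}$, some instances of density $\lambda$ require $k=\Omega(\lambda/\sqrt\varepsilon)$ to reach $(1+\varepsilon)J^*$.*

*Proof.* Apply Lemma 3 to each route and the cell centers, with $\beta=\varepsilon/C_0$, $E_p=\beta\psi(d_p)$ and $\alpha=w\sqrt\beta/12$. Its hypothesis holds because $\psi\ge w^2/2$. There are $O(\ell/\alpha)=O(\lambda/\sqrt\beta)$ exceptional points.

At a scale with $2h>g$, we have $E(h)\ge\beta\big(h^2+w^{5/2}/(2\sqrt h)\big)$. That scale contributes
$$O\Big(\frac\lambda{\sqrt\beta}\min\Big\{\sqrt{h/w},\ w/h\Big\}\Big)$$
points, and these bounds sum to $O(\lambda/\sqrt\beta)$. Scales with $2h\le g$ exist only if $g\ge16\alpha$. They involve only centers within $g$ of the route, of which there are $O(\ell/g)=O(\ell/\alpha)$. The resulting walks satisfy (1), so Lemma 1 gives the upper bound.

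For the lower bound, use the instances of Theorem 2. No shortest path has a tip as an interior junction, so a $k$-via walk visits at most $k$ tips. If $k\le N/2$, at least $N$ bumps per strip are unused. The ratio is then at least $1+1/(512n^2)>1+\varepsilon$. ∎

### C. Location-Dependent Values

Now give the cells values $\mu_c\ge0$ with sum one, and let $J_\mu=\sum_c\mu_c\min_id_{r_i}(p_c)^2$. Its optimum $J_\mu^*$ over admissible routes may be zero, so we measure loss additively. The sum over scales in Theorem 4 no longer converges, and the next theorem shows that the resulting logarithm is necessary.

**Theorem 5.** *Consider instances with any fleet size, cell size and values, in which $L_i+D_i\le\ell$ and the roads and cell centers lie in a set of diameter at most $\ell$. For $k\ge2$, the worst-case excess over $J_\mu^*$ of the best $k$-via walks within the detour limits is*
$$\Theta\big(\ell^2\log k/k^2\big).$$
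*The lower bound holds with two vehicles on a planar acyclic network.*

*Proof. Upper bound.* For $s\ge2$, apply Lemma 3 to each optimal route with $\alpha=\ell/s$ and $E_p=64\alpha^2\log_2s$. There are at most $\log_2s$ scales, each contributing $O(s/\log s)$ points, and there are $O(s)$ exceptional points. Take $s$ to be a sufficiently small constant multiple of $k$. For bounded $k$, the trivial loss bound $\ell^2$ suffices.

*Lower bound.* We build $\Theta(k)$ tips along a road of length $\Theta(k)$. Each tip will have a *witness* cell that loses $\Omega(\log k)$ if the tip is missed. By monotonicity, we may assume $k\ge512$.

Let $m$ be the largest integer with $32m^216^m\le k$, so that $m=\Theta(\log k)$. Let $L\in[128k,129k]$ be a multiple of $32m^216^m$.

*Clusters.* For $j=1,\dots,m$, put $\Pi_j=16m2^j$. The *sites* of level $j$ are the $L/(2\Pi_j)$ odd multiples of $\Pi_j$ in $[0,L]$. Keep such a site $z$ if $|z-z'|\ge2^{i+1}$ for every site $z'$ of every level $i>j$.

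The difference $z-z'$ is a nonzero multiple of $\Pi_j$, so one site $z'$ excludes at most $2^{i+2}/\Pi_j$ sites of level $j$. Level $i$ thus excludes at most a fraction $2^{i+2}/\Pi_i=1/(4m)$ of them. At least three quarters of each level are kept.

The *cluster* of a kept site $z$ of level $j$ is the set of integers within $2^j$ of $z$. Every point of any other cluster of level at least $j$ is at distance at least $\Pi_j/2=8m2^j$ from $z$. In particular, the clusters are disjoint. Together they contain at most $L$ integers and at least
$$\sum_{j=1}^m\frac34\cdot\frac L{2\Pi_j}\cdot2^{j+1}=\frac{3L}{64}\ge6k.$$

*Tips and witnesses.* For $x$ in the cluster of a level-$j$ site $z$, place a tip at $(x,-\zeta_x)$ and its witness at $(\hat x,H)$, where
$$\zeta_x=\frac{4^j+(x-z)^2/m}{2\cdot16^j},\qquad\hat x=x+m(x-z),\qquad H=m^216^j.$$
Note that $4^{-j}/2\le\zeta_x\le4^{-j}$. The main road runs along $y=-1$ from $x=0$ to $x=L$. For the moment, join each tip to it by a vertical segment.

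The squared distance from the witness to a point $(x',-\zeta)$ is $H^2+\Phi$, where
$$\Phi=(\hat x-x')^2+2H\zeta+\zeta^2.$$
On each vertical segment, $\Phi$ is least at the tip. For a tip $x'$ in the same cluster, completing the square gives
$$\Phi=m^24^j+(m^2+m)(x-z)^2+(m+1)(x'-x)^2+\zeta_{x'}^2.$$
The witness's own tip therefore has value $\Phi_0\le3m^24^j+1$, and the other tips of the cluster have $\Phi\ge\Phi_0+m$. The rest of the network falls into three cases.

- Tips in other clusters of level at least $j$ have $|\hat x-x'|\ge6m2^j$, because $|\hat x-z|\le2m2^j$. Hence $\Phi\ge36m^24^j$.
- Tips of lower level have $\zeta\ge2\cdot4^{-j}$. Hence $\Phi\ge4m^24^j$.
- The main road has $\zeta=1$. Hence $\Phi\ge2H\ge4m^24^j$.

In every case, $\Phi\ge\Phi_0+m$.

*The instance.* Widen each vertical segment into a one-way triangular detour that leaves the main road just before $x$ and rejoins it just after. Direct the main road eastward. For sufficiently thin triangles, all the margins above remain at least $m/2$.

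Use unit cells centered at the integer points of $[0,L]\times[-1,L]$, and divide the value equally among the witnesses. Both vehicles travel the main road. Their targets and limits equal the deviation of the route that takes every detour. That route has length at most $\ell=3L$, and at every witness it attains the distance to the whole network.

Two $k$-via walks take at most $2k$ detours, so they miss at least two thirds of the tips. Their excess is at least $m/3=\Omega(\ell^2\log k/k^2)$. Scaling gives every value of $\ell$. ∎

## VI. Discussion

*What can be improved.* Replacing the Fréchet test by (1) lowers the exponent of the list size from $\lambda/\varepsilon$ to $\lambda/\sqrt\varepsilon$. No independent generator can lower its order further. A router with shorter lists and the same guarantee must use information about the other vehicles' targets or routes while it generates candidates.

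*Computation and incentives.* The upper bounds concern the size of the lists and walks. Coverage pruning is polynomial in the pool size and the number of cells, but complete pools can be exponentially large, and finding a simple path of prescribed length is NP-hard. The walks of Theorems 4 and 5 can miss their targets, so the tolerance-based incentive bounds of [1] do not cover them.

*Scope.* The bounds are worst-case and the constants are not optimized. They do not show that the twenty candidates used in [1] are inadequate for London or Monaco. We have not determined the optimal list size for sparse fleets with $M\ell^2\ll A$, or for location-dependent values.

## VII. Conclusion

At density $\lambda\ge1$ and for small $\varepsilon$, independent candidate generation needs $\exp(\Theta(\lambda/\sqrt\varepsilon))$ routes per vehicle in the worst case to preserve the coverage penalty within $1+\varepsilon$. A per-cell pruning test attains this size, while Fréchet pruning does not. Via junctions give a worst-case guarantee once revisits and shorter deviations are allowed. Their loss is then of second order, with one additional and unavoidable logarithm for arbitrary cell values.
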